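\documentclass{article}
\usepackage[totalwidth=420pt,totalheight=625pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\n}[1]{\overline{#1}}
\newcommand{\nil}{\square}
\newcommand{\MU}{\mathrm{MU}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\NN}{\mathcal{N}}
\renewcommand{\subparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{Smallest unsatisfiable 3-CNFs with bounded occurrence,\\ without computer search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine by hand the least number of clauses in an unsatisfiable CNF formula with exactly three distinct literals per clause, for every bound on the occurrences of a variable and for every pair of bounds on its positive and negative occurrences. These values are due to Zhang, Peitl, and Szeider, whose lower bounds rest on months of exhaustive computation. We replace the computation by an inequality between deficiency and missing literals, together with two counting arguments. Our only external tools are Hall's theorem and the classical splitting theorem for minimally unsatisfiable formulas of deficiency one.
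\end{abstract}

\section{Introduction}

A CNF formula whose clauses consist of exactly $k$ distinct literals is a \emph{$(k,s)$-formula} if no variable occurs more than $s$ times. It is a \emph{$(k,p,q)$-formula} if no variable occurs more than $p$ times positively or more than $q$ times negatively; by symmetry we take $p\le q$. Tovey~\cite{Tovey} proved that unsatisfiable $(3,s)$-formulas exist precisely for $s\ge4$. For each $k\ge 3$, the first value of $s$ that admits an unsatisfiable formula is also the point where satisfiability becomes NP-complete~\cite{KST}. This threshold has been studied both for small $k$~\cite{HS} and asymptotically~\cite{GST}.

Let $\mu(k,s)$ and $\mu(k,p,q)$ be the least number of clauses in an unsatisfiable formula of the respective class, or $\infty$ if there is none. Berman, Karpinski, and Scott~\cite{BKS1,BKS2} gave constructions showing $\mu(3,4)\le16$ and $\mu(3,2,2)\le20$. Zhang, Peitl, and Szeider~\cite{ZPS} then settled the case $k=3$ completely.

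\begin{theorem}[Zhang, Peitl, and Szeider]\label{thm:main}
For all $s\ge1$ and $1\le p\le q$, the values of $\mu(3,s)$ and $\mu(3,p,q)$ are those in Table~\ref{tab:main}.
\end{theorem}

\begin{table}[htb]
\caption{The values of $\mu(3,s)$ (left) and $\mu(3,p,q)$ (right).}\label{tab:main}
\medskip\centering
\begin{tabular}{@{}cccc@{}}
\toprule
$s\le3$&$s=4$&$s=5$&$s\ge6$\\
\midrule
$\infty$&16&11&8\\
\bottomrule
\end{tabular}\qquad\qquad
\begin{tabular}{@{}cccccc@{}}
\toprule
&$q=1$&$q=2$&$q=3$&$q=4$&$q\ge5$\\
\midrule
$p=1$&$\infty$&$\infty$&22&19&16\\
$p=2$&--&20&11&10&10\\
$p\ge3$&--&--&8&8&8\\
\bottomrule
\end{tabular}
\end{table}

Their lower bounds combine structural lemmas with isomorph-free search by a QBF solver. A single case for $(3,2,2)$ ran for 21 days, and the running times for $(3,1,3)$ add up to several months. We know of no other proof.

\subsection*{Contribution}

We prove all of Theorem~\ref{thm:main} without computation. The upper bounds are short known constructions, so our contribution is the proof of the lower bounds. We do not revisit the results of~\cite{ZPS} on enforcers and on $(4,5)$-formulas.

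\subparagraph{Deficiency bounds}
The deficiency $\delta$ of a formula is its number of clauses minus its number of variables. Let $d$ count the literals that its clauses lack to reach length three. We show that $\delta+d\ge5$ for every minimally unsatisfiable formula with $d\ge 1$, with clauses of length one to three, and with no literal occurring more than twice. This inequality and its equality case lead to the values $20$ and $16$ for $(3,2,2)$ and $(3,4)$.

\subparagraph{Counting bounds}
If ten subcubes of codimension three cover a cube, they overlap very little. This forces pairs of clauses on the same variables and leads to the value $11$ for $(3,5)$. For $(3,1,q)$, one random process and a union bound give $16$ and $19$, and a closer look at the same estimate gives $22$.

\subparagraph{Related work}
Lowering the deficiency by assigning a variable, and controlling the loss through the surplus, is an established technique; see Szeider~\cite{Szeider} and Kullmann and Zhao~\cite{KZ}. Hoory and Szeider~\cite{HS} introduced the bookkeeping of short clauses along the splittings of a formula of deficiency one. The elimination of variables of degree two and three in Lemma~\ref{lem:reduce} comes from~\cite{ZPS}, where variables are also identified with each other. We include its short proof.

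\subparagraph{Structure of the paper}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:def} contains the deficiency bounds, and Section~\ref{sec:count} contains the counting bounds and completes the proof of Theorem~\ref{thm:main}. The appendix lists formulas that attain the bounds.

\section{Preliminaries}\label{sec:prelim}

\subparagraph{CNF formulas}
A \emph{clause} is a set of literals without a complementary pair, and $\nil$ is the empty clause. A \emph{formula} is a finite multiset of clauses. Tautologies produced by any operation are discarded. We write $(\le3,s)$ and $(\le3,p,q)$ when \emph{short} clauses, those with fewer than three literals, are also allowed. The \emph{degree} of a variable is the number of clauses that contain it in either sign. The formula $H|\ell$ results from $H$ by making the literal $\ell$ true. Two clauses \emph{clash} in $y$ if one contains $y$ and the other $\n y$. The clauses $A\cup\{y\}$ and $A\cup\{\n y\}$ are \emph{twins} with \emph{pivot} $\var(y)$.

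\subparagraph{Minimal unsatisfiability}
Let $\MU$ be the class of unsatisfiable formulas whose proper subformulas are all satisfiable. Such formulas have no repeated clauses and no pure literals. A \emph{core} of a formula is a subformula in $\MU$. We put $\delta(H)=|H|-|\var(H)|$, and $\MU(1)$ consists of the members of $\MU$ with $\delta=1$. The following is a standard form of Tarsi's lemma~\cite{AL}.

\begin{lemma}\label{lem:tarsi}
If $H\in\MU$ and $G\subsetneq H$, then $\delta(G)<\delta(H)$. In particular, $\delta(H)\ge1$.
\end{lemma}
\begin{proof}
Let $G\subseteq H$ maximize $\delta$. Every $X\subseteq H\setminus G$ has at least $|X|$ variables outside $\var(G)$. By Hall's theorem these variables suffice to satisfy $H\setminus G$. Hence $G$ is unsatisfiable, and $G=H$.
\end{proof}

For $\emptyset\ne K\subseteq H\in\MU$, let $V(K)$ be the set of variables that occur only in $K$. The \emph{surplus} of $K$ is
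\[\sigma(K)=|K|-|V(K)|=\delta(H)-\delta(H\setminus K)\ge1.\]
Let $\ell$ occur in $H$, and let $H'$ be a core of $H|\ell$. The clauses of $H$ that do not give rise to a clause of $H'$ form the \emph{removed set} $K$. Since $H\setminus K$ is satisfiable, it must contain $\n\ell$. Thus $H'$ contains a shortened clause, and
\begin{equation}\label{eq:drop}
\delta(H')=\delta(H)+1-\sigma(K)\le\delta(H).
\end{equation}

\begin{theorem}[Davydov, Davydova, and Kleine B\"uning~\cite{DDK}; see also~\cite{HS}]\label{thm:split}
Every $H\in\MU(1)$ other than $\{\nil\}$ arises from two variable-disjoint formulas $H_1,H_2\in\MU(1)$ by adding a new variable $x$ to at least one clause of $H_1$, adding $\n x$ to at least one clause of $H_2$, and taking the union.
\end{theorem}

We call $H_1,H_2$ the \emph{halves} of $H$. Splitting recursively gives the \emph{parts} of $H$, among which we count $H$ itself. A part with two clauses has the form $\{\{y\},\{\n y\}\}$. Every $H\neq\{\nil\}$ has such a part, and hence a variable of degree two.

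\subparagraph{Reductions}
To \emph{merge} literals $a,b$ of different variables is to substitute $\n a$ for $b$ and $a$ for $\n b$. This preserves unsatisfiability. It deletes the clauses containing $\{a,b\}$ or $\{\n a,\n b\}$, and it shortens exactly those containing $\{a,\n b\}$ or $\{\n a,b\}$.

\begin{lemma}\label{lem:reduce}
Let $H\in\MU$.
\begin{enumerate}
\item[(a)] Replacing the pivot in a pair of twins by a fresh variable gives a formula in $\MU$.
\item[(b)] Let $x$ occur only in $3$-clauses. Suppose that it has degree two and its clauses are not twins, or that it has degree three and its clauses have no common literal. Then these clauses can be replaced by fewer $3$-clauses so that the formula stays unsatisfiable and no literal occurs more often.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Before and after the change, the twins together are equivalent to their resolvent. After the change, either twin alone can be satisfied by the fresh variable.

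(b) For degree two, use three literals of the resolvent, or no clause if the resolvent is a tautology. For degree three, write the clauses as $\{x,a,b\}$, $\{\n x\}\cup C$, $\{\n x\}\cup D$. If $C=\{a,b\}$, then the first two imply $a\lor b$, so $x$ can be made false and the third is redundant. Thus neither $C$ nor $D$ equals $\{a,b\}$. As neither $a$ nor $b$ lies in $C\cap D$, we may assume $a\notin C$ and $b\notin D$. Use $\{a\}\cup C$ and $\{b\}\cup D$. A model of the new formula extends to $H$ by making $x$ true exactly when $a$ and $b$ are both false.
\end{proof}

\subparagraph{Weight}
The \emph{weight} of a formula is $w(H)=\sum_{C\in H}2^{3-|C|}$, which is eight times the expected number of clauses falsified by a uniformly random assignment. An unsatisfiable formula therefore has weight at least $8$. If its weight is $8$, then any two clauses clash. Moreover, the clauses containing a literal $\ell$ then have the same total weight as those containing $\n\ell$, since both $H|\ell$ and $H|\n\ell$ have weight at least $8$.

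Two $3$-clauses \emph{cancel} if they are twins or are \emph{antipodal}, that is, of the form $\{a,b,c\}$ and $\{\n a,\n b,\n c\}$.

\begin{lemma}\label{lem:cancel}
Let $H$ be unsatisfiable, with clauses of length at most three. If $w(H)=8$, then its $3$-clauses can be partitioned into cancelling pairs. If $w(H)=9$ and $H$ has at least five $3$-clauses, then two of them cancel.
\end{lemma}
\begin{proof}
View assignments as uniformly random $\pm1$-vectors $\xi$. Let $g(\xi)\ge0$ be the number of falsified clauses minus one. For a set $S$ of variables put $\chi_S=\prod_{v\in S}\xi_v$ and $c_S=8\,\mathbb E[g\chi_S]$. Then $|c_S|\le c_\emptyset=w(H)-8$, and $c_S=0$ for $|S|>3$. For $|S|=3$, each clause with variable set $S$ contributes $\pm1$ to $c_S$, and other clauses contribute nothing. Two contributions are opposite exactly when the clauses cancel. This proves the first claim.

Let $w(H)=9$, and suppose that no two clauses cancel. The $3$-clauses then have distinct variable sets $S$, each with $|c_S|=c_\emptyset=1$. So each such $\chi_S$ is constant on the support of $g$, and so is every product of them. Hence all symmetric differences of these triples have size at most three. It follows that any two triples share a pair and that no three share the same pair. One triple has three pairs, so there are at most four triples.
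\end{proof}

\section{Deficiency bounds}\label{sec:def}

For a $(\le3,4)$-formula $H$ put
\[d(H)=\sum_{C\in H}(3-|C|),\qquad e(H)=\sum_{v\in\var(H)}(4-\deg v),\qquad \Phi(H)=|H|+5d(H).\]
Passing to a proper subformula lowers $\Phi$. Counting literal occurrences in two ways gives
\begin{equation}\label{eq:phi}
\Phi=4(\delta+d)+e.
\end{equation}

\subsection{Deficiency and missing literals}

\begin{lemma}\label{lem:base}
Let $H\in\MU(1)$ be a $(\le3,2,2)$-formula other than $\{\nil\}$. Then $d(H)\ge4$. If $d(H)=4$, then every proper part other than $\{\nil\}$ receives its splitting literal in exactly two clauses. If also $|H|>2$, then the two clauses of any variable of degree two share a literal.
\end{lemma}
\begin{proof}
A half $\{\nil\}$ contributes $2$ to $d(H)$. By induction, any other half contributes at least $4-2$, with equality only if it has $d=4$ and receives the literal twice. So if $d(H)=4$, a variable $y$ of degree two belongs to a part $\{\{y\},\{\n y\}\}$, and both of these clauses receive the next splitting literal.
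\end{proof}

Let $H\in\MU$ with $\delta(H)\ge2$. By \eqref{eq:drop}, assigning a variable lowers the deficiency unless the removed set has surplus one. We call a set $K\subseteq H$ with $\sigma(K)=1$ a \emph{module}. A single clause is a module, as are the two clauses of a variable of degree two, but $H$ is not. Let $R(K)$ be the set of literals in $K$ whose variables lie outside $V(K)$, and let $K^\circ$ result from $K$ by deleting these literals. A module behaves like the single clause $R(K)$.

\begin{lemma}\label{lem:module}
Let $H\in\MU$ with $\delta(H)\ge2$. The maximal modules partition $H$. For every module $K$ we have $K^\circ\in\MU(1)$, and an assignment outside $V(K)$ extends to a model of $K$ if and only if it makes a literal of $R(K)$ true.
\end{lemma}
\begin{proof}
The function $\sigma$ is submodular and is positive on nonempty sets. Hence the union of two intersecting modules is a module. Since $H\setminus K$ is satisfiable, $K^\circ$ is not. For $X\subsetneq K$, Lemma~\ref{lem:tarsi} gives $\delta((H\setminus K)\cup X)\le\delta(H\setminus K)$, so $X$ contains at least $|X|$ variables of $V(K)$. By Hall's theorem, $K^\circ$ becomes satisfiable when any one clause is removed. The remaining claims follow.
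\end{proof}

In particular, $R(K)$ is nonempty and contains no complementary pair.

\begin{lemma}\label{lem:five}
Let $H\in\MU$ be a $(\le3,2,2)$-formula with $H\ne\{\nil\}$ and $d(H)\ge1$. Then
\[\delta(H)+d(H)\ge5.\]
If equality holds and $\delta(H)\in\{2,3\}$, then
\begin{enumerate}
\item[(a)] the two clauses of any variable of degree two share a literal;
\item[(b)] two clauses share two literals, or there are literals $a,b,y$ and three clauses that contain $\{a,b,y\}$, $\{a,\n y\}$, and $\{\n a,b\}$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|H|$ and call a formula \emph{tight} if $\delta+d=5$. By Lemma~\ref{lem:base} we may assume $\delta(H)\ge2$.

For a module $K$ and $\ell\in R(K)$, the formula $(H\setminus K)|\ell$ is unsatisfiable. Choose a core $H_\ell$ of it, coming from $G_\ell\subseteq H\setminus K$. Then
\begin{equation}\label{eq:d}
1\le d(H_\ell)\le d(H)-d(K)+2.
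\end{equation}
Since $K\cup\bigcup_\ell G_\ell$ is unsatisfiable, the sets $G_\ell$ cover $H\setminus K$.

\step{Case 1: some module has $R(K)=\{\ell\}$.}
Here $G_\ell=H\setminus K$ and $\delta(H_\ell)=\delta(H)$. Either $K$ is a unit clause or $4\le d(K^\circ)\le d(K)+2$. So $d(K)\ge2$ and $d(H_\ell)\le d(H)$, and the inequality follows by induction.

If $H$ is tight, then $H_\ell$ is tight, $d(K)=2$, and $\n\ell$ occurs twice. Thus (b) is inherited from $H_\ell$, and so is (a) for variables outside $V(K)$. If $V(K)\neq\emptyset$, then $d(K^\circ)=4$ and $\ell$ occurs twice in $K$. For variables in $V(K)$, (a) now follows from Lemma~\ref{lem:base}, unless $|K|=2$, in which case both clauses contain $\ell$.

\step{Case 2: every module has $|R(K)|\ge2$.}
Now $H$ has no unit clause, so no $H_\ell$ is $\{\nil\}$. Let $K$ be any maximal module containing a short clause. Some $\ell\in R(K)$ has $G_\ell\ne H\setminus K$. Indeed, if $G_\ell=G_{\ell'}=H\setminus K$ with $\ell\ne\ell'$, then $\ell'$ does not occur outside $K$, and $\n{\ell'}$ is pure in $H_\ell$.

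Whenever $G_\ell\ne H\setminus K$, the removed set properly contains $K$ and is not a module. Hence $\delta(H_\ell)\le\delta(H)-1$, while $d(H_\ell)\le d(H)+1$ by \eqref{eq:d}. This proves the inequality. If $H$ is tight, it also shows that $d(K)=1$, that each such $H_\ell$ is tight with deficiency $\delta(H)-1$, and that $\n\ell$ occurs twice in $G_\ell$. From now on let $H$ be tight with $\delta(H)\le3$.

For (a), suppose that the two clauses $Y,Y'$ of a variable of degree two share no literal. As $d(H)\ge2$, at least two maximal modules contain short clauses. Choose $K$ to avoid the module $\{Y,Y'\}$, and choose $\ell$ with $Y\in G_\ell$. Then $Y'\in G_\ell$ too. If $|H_\ell|=2$, both contain $\n\ell$, which is excluded. So by induction and Lemma~\ref{lem:base}, $H_\ell$ is not tight. Therefore $G_\ell=H\setminus K$, and $\n\ell$ occurs in two clauses $C,D$.

Take $\ell'\in R(K)\setminus\{\ell\}$. It occurs at most once outside $K$, and $\{C,D\}\ne\{Y,Y'\}$. We can thus name $C,D$ so that $\ell'\notin C$ and adding $\ell'$ to $C$ does not make it common to $Y$ and $Y'$. In $H_\ell$, add $\ell'$ to $C\setminus\{\n\ell\}$. The result is unsatisfiable, since a model would extend to $H$ by giving $\ell$ the value opposite to $\ell'$. As it weakens $H_\ell\in\MU$, the new clause is not a tautology and the result lies in $\MU$. It is a smaller $(\le3,2,2)$-formula with the same $\delta$ and $d$ as $H$, and it violates (a). This is a contradiction.

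For (b), choose $\ell$ with $G_\ell\ne H\setminus K$. If $\delta(H)=3$, induction applies. Otherwise $H_\ell\in\MU(1)$ and $d(H_\ell)=4$. Suppose that $|H_\ell|=2$, so $H$ contains twins $\{\n\ell,y\}$, $\{\n\ell,\n y\}$. If their pivot has degree two, we are in Case~1. If not, Lemma~\ref{lem:reduce}(a) gives a formula in $\MU(1)$ with $d=3$, against Lemma~\ref{lem:base}. So $|H_\ell|\ge3$.

Let $L$ be a smallest part of $H_\ell$ with at least three clauses. By Lemma~\ref{lem:base}, it consists of $\{a,y\}$, $\{a,\n y\}$, and one or two clauses containing $\n a$. A further literal $b$ is added to two clauses of $L$: the next splitting literal, or $\n\ell$ if $L=H_\ell$. If these two clauses agree on $a$, they share two literals. Otherwise we obtain the second pattern, after negating $y$ if necessary.
\end{proof}

\subsection{Two occurrences per literal}

\begin{theorem}\label{thm:22}
$\mu(3,2,2)\ge20$.
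\end{theorem}
\begin{proof}
Let $F$ be a smallest unsatisfiable $(3,2,2)$-formula, and suppose $|F|\le19$. If $F$ had twins $\{a,b,y\}$, $\{a,b,\n y\}$, then $a$ and $b$ would occur nowhere else, and merging them would give a smaller $(3,2,2)$-formula. By Lemma~\ref{lem:reduce}(b), every variable therefore has degree four. So $|F|=4\delta(F)\le16$. Applying Lemma~\ref{lem:five} and \eqref{eq:phi} to a core gives the following.
\begin{itemize}
\item[$(*)$] An unsatisfiable $(\le3,2,2)$-formula without $\nil$ and with fewer clauses than $F$ has $\Phi\ge20$. If $\Phi=20$, all its variables have degree four.
\end{itemize}

\step{Step 1: no two clauses share two literals or clash in two variables.}
Suppose that one clause contains $\{a,b\}$ and another contains $\{a,b\}$ or $\{\n a,\n b\}$. Merging $a,b$ gives a $(\le3,2,2)$-formula with at most $14$ clauses, so by $(*)$ it shortens at least two. The two variables then occur together in four clauses, once with each sign pattern. These clauses can be satisfied as soon as any of their third literals is true. Replacing them by a clause of two distinct third literals gives $\Phi\le13+5$, against $(*)$.

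It follows that no two variables occur together in three clauses, and no two clauses have the same variables.

\step{Step 2: for each literal $\ell$ of $F$, the formula $F|\ell$ is in $\MU$ and has $\delta=3$, $d=2$.}
Take a core of $F|\ell$, with removed set $K$. A module with at least two clauses has a variable of degree two, by Lemma~\ref{lem:module} and Theorem~\ref{thm:split}. Hence $\sigma(K)\ge2$. The core thus has $\delta\le3$ and $d\le2$, and Lemma~\ref{lem:five} forces equality. So $|F|=16$ and $|V(K)|=|K|-2$. By $(*)$ the core has at least ten clauses, and $|K|\le6$.

Each variable of $V(K)$ occurs in four clauses of $K$, so $|K|\ne3$. If $|K|\in\{4,5\}$, two such variables occur together three times. The same holds for $|K|=6$, since two of the four variables miss a common clause. Hence $|K|=2$, as claimed.

\step{Step 3: a reducible configuration.}
Lemma~\ref{lem:five}(b) and Step~1 give clauses $C_1=\{a,b,y\}$, $C_2\supseteq\{a,\n y\}$, and $C_3\supseteq\{\n a,b\}$ in $F$. By Lemma~\ref{lem:five}(a) for $F|b$, the clause $C_2$ shares a literal $b'$ with the other clause containing $\n a$. Here $b'\ne\n y$, as that clause would otherwise clash twice with $C_1$. By the same statement for $F|a$, the two remaining clauses of $\var(y)$ share a literal $a'$. So $F$ contains
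\[
\begin{aligned}
C_1&=\{a,b,y\},& C_3&=\{\n a,b,z_3\},& C_5&=\{a',y,z_5\},\\
C_2&=\{a,b',\n y\},& C_4&=\{\n a,b',z_4\},& C_6&=\{a',\n y,z_6\}.
\end{aligned}
\]
By Step~1 these six clauses are distinct, and so are the variables of $a,a',b,b',y$.

In the other ten clauses, make $a'$ true and merge $b,b'$. The result $H$ is a $(\le3,2,2)$-formula with $d(H)\le2$. It is unsatisfiable, because a model would extend to $F$ by making $a$ false and giving $y$ the value of $b'$. By $(*)$ we have $d(H)=2$, so no $z_i$ is $\n{a'}$, and all variables of $H$ have degree four. The variable of each $z_i$, taken after merging, has lost an occurrence and must therefore be absent from $H$. This requires $z_3,\dots,z_6$ to belong to one variable after merging. If it is the merged variable, then $C_3,C_4$ have the same variables. Otherwise $C_5,C_6$ do. Both contradict Step~1.
\end{proof}

\subsection{Four occurrences per variable}

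Call a literal \emph{heavy} if it occurs three times, and let $h(H)$ count the heavy literals of $H$.

\begin{lemma}\label{lem:heavy}
Let $H\in\MU$ be a $(\le3,4)$-formula with $H\ne\{\nil\}$ and $d(H)+h(H)\ge1$. Then $\delta(H)+d(H)+h(H)\ge5$.
\end{lemma}
\begin{proof}
For $h=0$ this is Lemma~\ref{lem:five}. Otherwise let $a$ be heavy. Take a core of $H|\n a$ if $\{\n a\}\in H$, and of $H|a$ if not. The core is not $\{\nil\}$ and has a short clause. In passing to it, $\delta$ does not rise, $d$ rises by at most one, and $h$ falls. Now use induction.
\end{proof}

\begin{lemma}\label{lem:twotwins}
Let $H\in\MU(1)$ be a $(\le3,4)$-formula with $d(H)=1$ and $|H|\le12$. Then $H$ contains two disjoint pairs of twin $3$-clauses.
\end{lemma}
\begin{proof}
We first bound the size of a $(\le3,4)$-formula $G\in\MU(1)$ with $G\ne\{\nil\}$ and $d(G)\le3$.
\begin{enumerate}
\item[(i)] If $G$ has no unit clause, then $|G|\ge9-d(G)$. Otherwise $w(G)=|G|+d(G)=8$, so all clauses clash pairwise, and the splitting variable occurs in all $|G|\ge5$ clauses.
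\item[(ii)] If $d(G)\le2$, then $|G|\ge7$. This follows from (i), applied to $G$, or to a core of $G|\ell$ if $\{\ell\}\in G$.
\item[(iii)] Since $w(G)\ge 8$, we have $|G|\ge4$. Equality requires clause lengths $1,2,3,3$. The two $3$-clauses then cancel and both clash with the unit clause, so they are twins.
\end{enumerate}
Split $H$ so that its $2$-clause comes from the half $H_1$. Let $H_i$ receive the splitting literal $r_i$ times. Neither half is $\{\nil\}$, and $H_2$ has no unit clause. Also $d(H_1)=r_1+1$, $d(H_2)=r_2$, and $r_1+r_2\le4$.

If $r_2=1$, apply induction to $H_2$. If $r_2=3$, then $|H|\ge7+6$, which is impossible. If $r_2=2$, then $|H_1|\ge4$ and $|H_2|\le8$. Each half of $H_2$ then has between two and six clauses, hence $d\ge3$ by (ii). Their values of $d$ sum to at most six. So both have $d=3$ and exactly four clauses, and (iii) gives the twins.
\end{proof}

\begin{theorem}\label{thm:4}
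Every unsatisfiable $(\le3,4)$-formula has $\Phi\ge16$. In particular, $\mu(3,4)\ge16$.
\end{theorem}
\begin{proof}
Choose a counterexample $H$ with the fewest clauses and, subject to this, the most variables. Then $H\in\MU$ and $H\ne\{\nil\}$. Write $\delta,d,e,h$ for its parameters. By \eqref{eq:phi}, $\delta+d\le3$, and by Theorem~\ref{thm:22}, $d+h\ge1$. By Lemma~\ref{lem:reduce}(a), every pivot has degree two.

\step{Step 1: a variable of degree at most three that occurs only in $3$-clauses occurs in a pair of twins.}
For degree two this is Lemma~\ref{lem:reduce}(b). For degree three, that lemma shows that its clauses have the form $\{a,x,b\}$, $\{a,\n x,c\}$, $\{a,\n x,c'\}$. Replace these occurrences of $c,c'$ by a fresh $y,\n y$. The new clauses imply the old ones, so we get another counterexample of the same size. It has more variables unless $c'=\n c$.

\smallskip
For each heavy literal $a$, fix a core $H_a$ of $H|a$, with removed set $K_a$. Since $\n a$ occurs once, $16\le\Phi(H_a)=\Phi(H)-\Phi(K_a)+5$. Hence $K_a$ consists of at most four clauses, none of them short, and three of them contain $a$.

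\step{Step 2: $\sigma(K_a)\le2$.}
Otherwise \eqref{eq:drop} gives $\delta=3$, $d=0$, and $H_a\in\MU(1)$. As $d(H_a)=1$ and $|H_a|\le12$, Lemma~\ref{lem:twotwins} yields two pivots in $H$. So $e\ge4$ and $\Phi(H)\ge16$.

\step{Step 3: $K_a$ contains twins $\{a,z,y\}$, $\{a,z,\n y\}$. If $\sigma(K_a)=1$, then $\var(z)$ has degree three.}
Suppose that all variables of $V(K_a)$ have degree four. By Step~2, $|K_a|=4$ and two such variables occur in all its clauses. Two of the three clauses containing $a$ are then twins with a pivot of degree four, which is impossible. So Step~1 gives twins in $K_a$. One of them contains $a$, and therefore both do.

If $\sigma(K_a)=1$, then $V(K_a)$ has a second variable of degree at most three. This is clear for $|K_a|=3$. For $|K_a|=4$, its two variables other than $\var(y)$ have at most seven occurrences together. This second variable also occurs in twins containing $a$. They overlap the first pair and hence equal it, since $\var(y)$ has degree two. The variable is thus $\var(z)$, and its degree is three because $z$ is not pure.

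\step{Step 4: distinct heavy literals give distinct pairs of twins.}
Suppose that $z$ in Step~3 is also heavy. Merging $a,z$ gives a smaller $(\le3,4)$-formula, so it must shorten a clause. By symmetry, let this clause contain $\{a,\n z\}$. Remove from $H$ the third clause containing $z$, and take a model of the rest. It makes $z$ false, so the twins make $a$ true. Switching $z$ to true now satisfies $H$, a contradiction.

\smallskip
If $\sigma(K_a)=1$ for every heavy $a$, then Steps~3 and~4 give $e\ge3h$. By Lemma~\ref{lem:heavy},
\[\Phi(H)\ge4(\delta+d)+3h\ge15+\delta+d\ge16.\]
Otherwise $\sigma(K_a)=2$ for some $a$. Then $\delta\ge2$, $\delta(H_a)=\delta-1$, $d(H_a)=d+1\le2$, and $h(H_a)\le h-1$. Lemma~\ref{lem:heavy} for $H_a$ gives $\delta+d+h\ge6$. The pivots alone give $e\ge2h$, so
\[\Phi(H)\ge4(\delta+d)+2h\ge12+2(\delta+d)\ge16.\qedhere\]
\end{proof}

\section{Counting bounds}\label{sec:count}

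\subsection{Five occurrences per variable}

For literals $\ell_1,\ell_2,\ell_3$, not necessarily distinct, and literals $a,b,c$ of three other variables, let
\[Q(\ell_1,\ell_2,\ell_3)=\bigl\{\{a,b,c\},\ \{\n a,\n b,\n c\},\ \{a,\n b,\ell_1\},\ \{b,\n c,\ell_2\},\ \{c,\n a,\ell_3\}\bigr\}.\]
These clauses can be satisfied by a choice of $a,b,c$ exactly when some $\ell_i$ is true.

\begin{theorem}\label{thm:5}
$\mu(3,5)\ge11$.
\end{theorem}
\begin{proof}
Choose an unsatisfiable $(3,5)$-formula $F$ with the fewest clauses and then the most variables. Suppose $m=|F|\le10$. Again every pivot has degree two. No literal $\ell$ occurs four times, since otherwise $w(F|\ell)\le7$.

\step{Step 1: if one clause contains $\{a,b\}$ and another contains $\{a,b\}$ or $\{\n a,\n b\}$, then some clause contains $\{a,\n b\}$ or $\{\n a,b\}$.}
Otherwise merging $a,b$ leaves an unsatisfiable formula of at most eight, hence exactly eight, $3$-clauses. Each variable occurs equally often in both signs. So all degrees are at most four, except that the merged variable may have degree six. The number of clashing pairs is at most $\sum_v(\deg v)^2/4\le24+3$. But all $28$ pairs must clash.

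\step{Step 2: $F$ has no antipodal pair.}
Suppose $\{a,b,c\},\{\n a,\n b,\n c\}\in F$. A third clause on these variables would be a twin of one of them, with a pivot of degree above two. So Step~1 gives three further clauses, one for each pair of variables, and each has a third literal outside these variables. Up to permuting $a,b,c$, they contain $\{a,\n b\}$, $\{b,\n c\}$, and either $\{a,\n c\}$ or $\{c,\n a\}$. The rest $G$ of $F$ has at most five clauses. Each of the three variables has at most one occurrence in $G$, which we call \emph{extra}.

In the case $\{a,\n c\}$, make $a$ true and $c$ false. This satisfies $F\setminus G$ and deletes at most two literals from $G$. To reach weight $8$, the result must consist of a unit clause and four $3$-clauses. All four clash with the unit clause, so a literal occurs four times, a contradiction.

Thus $F\setminus G=Q(\ell_1,\ell_2,\ell_3)$. If there is no extra occurrence, then $G$ together with $\{\ell_1,\ell_2,\ell_3\}$ is unsatisfiable. By weight, $\ell_1=\ell_2=\ell_3$. Then $\n{\ell_1}$ occurs at most twice and $w(G|\ell_1)\le7$, a contradiction.

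So there is an extra occurrence. Let $\tau_1,\tau_2,\tau_3$ be the partial assignments that make
\[\n a,b,\ell_1;\qquad \n b,c,\ell_2;\qquad \n c,a,\ell_3\]
true, respectively. Each also sets the remaining one of $a,b,c$ so as to satisfy its extra occurrence, if any. All three satisfy $F\setminus G$, and each extra occurrence is false under exactly one of them.

If some $\tau_i$ satisfied all clauses with extra occurrences, it would leave at most four clauses and shorten at most three, for a weight of at most $7$. So each $\tau_i$ fails to satisfy some clause $E_i$ with an extra occurrence. The other two assignments satisfy $E_i$. Hence the $E_i$ are distinct and have one extra occurrence each. Under $\tau_i$ only $E_i$ and the at most two clauses of $G\setminus\{E_1,E_2,E_3\}$ can survive, with weights at most $4,2,2$. All three must therefore exist and contain $\n{\ell_i}$. The last two clauses are distinct, so two of the $\ell_i$ coincide. Their complement then occurs four times, a contradiction.

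\smallskip
By Step~1, every pair of twins extends to a \emph{block}
\[\{a,z,y\},\quad\{a,z,\n y\},\quad\{a,\n z,b\},\]
which consists of all clauses containing $a$.

\step{Step 3: $\var(z)$ occurs only in the block.}
Otherwise it occurs once or twice in $H=F|a$, which has at most seven clauses and at most two short ones. Eliminate it: delete its clauses if it is pure, and replace them by their resolvent if not. These clauses do not come from twins of $F$, so the weight falls by at least one. Hence $w(H)=9$ and the weight falls by exactly one. This means that one $3$-clause is deleted, or two $3$-clauses become a $3$-clause, or a $2$-clause and a $3$-clause become a $2$-clause. The result $H'$ has weight $8$ and, by Lemma~\ref{lem:cancel}, consists of two $2$-clauses and two cancelling pairs.

Suppose that both pairs are twins. Resolving them leaves four pairwise clashing $2$-clauses. One of these clashes with two others in the same variable. That variable occurs equally often in both signs, so it lies in all four. It thus has degree six in $H'$, which is impossible.

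So one pair is antipodal, on a set $U$ of three variables. By Step~2 it includes the resolvent, whose two parents share a literal. Every other clause of $H'$ clashes with both members and so contains at least two variables of $U$. Thus $U$ accounts for at least $14$ occurrences in $H'$ and at least $15$ in $H$, and equality must hold. The other cancelling pair lies in $F$ and consists of twins. The variables of $H$ are therefore their pivot, the three variables in $U$, and $\var(z)$. The first four have all their occurrences in $H$, so $\var(b)$ is none of the five. Hence $b$ is pure in $F$, a contradiction.

\step{Step 4: counting the blocks.}
Let $r$ be the number of pairs of twins. By Theorem~\ref{thm:4}, some literal $\ell$ occurs three times and $\n\ell$ twice. Then $F|\ell$ has weight $m-1$ and $m-5$ clauses of length three. Lemma~\ref{lem:cancel} and Step~2 give $r\ge1$.

A block contains only one pair of twins, and it is determined by its literal $a$ and also by $\var(z)$. Distinct blocks are disjoint, since a common clause would contain two variables of degree three and two of larger degree. Make $z$ true in every block. The result has weight $m-r$, and its $m-3r$ clauses of length three include no cancelling pair. If the weight is $9$, there are seven such clauses. If it is $8$, there are at least four. Both contradict Lemma~\ref{lem:cancel}.
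\end{proof}

\subsection{One positive occurrence per variable}

Let $q\ge3$, and let $F$ be a smallest unsatisfiable $(3,1,q)$-formula. Each variable $v$ occurs positively in exactly one clause $P(v)$. The \emph{type} of a clause is its number of positive literals, and $v$ has the type of $P(v)$. Variables of type $3$ are \emph{roots}. For a clause $C$, let $S(C)$ be the smallest set that contains the variables negated in $C$ and, with each $v$, the variables negated in $P(v)$.

Let every clause of nonzero type pick one of its positive literals, uniformly and independently. Start with all variables false. While some clause of nonzero type is falsified, make its pick true. When this stops, some clause $N$ of type $0$ is falsified; call this event $E_N$. Fix a minimal set $\NN$ of clauses of type $0$ whose events cover all outcomes.

Let $N\in\NN$. Since $E_N$ is nonempty, $S(N)$ can be ordered with the roots first and with each $v$ after the variables negated in $P(v)$. The event $E_N$ says exactly that all of $S(N)$ is picked. If $S(N)$ has $i$ roots and $j$ variables of type $2$, then
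\[\Pr[E_N]=3^{-i}2^{-j}.\]
The first variable is a root and the second has type at least $2$, so $i\ge1$ and $i+j\ge2$. If $i+j=2$, the first three variables $u,v,c$ satisfy $P(c)=\{\n u,\n v,c\}$. We call this clause the \emph{helper} of $N$. If $c\in S(N')$ for some $N'\in\NN$, then $E_{N'}\subseteq E_N$. By minimality of $\NN$ we get:
\begin{itemize}
\item[$(\dagger)$] The positive literal of the helper of $N$ lies in no $S(N')$ with $N'\in\NN\setminus\{N\}$.
\end{itemize}

Call a clause \emph{active} if it is in $\NN$ or equals $P(v)$ for a non-root $v\in S(N)$ with $N\in\NN$. The \emph{root set} of an active clause $C$ is the nonempty set of roots in $S(C)$. Let $F_x$ consist of the active clauses with root set $\{x\}$, and $F_*$ of those with at least two roots.

A clause $N\in\NN\cap F_*$ has $\Pr[E_N]\le1/18$, or it has $\Pr[E_N]=1/9$ and its own helper in $F_*$. For a root $x$, let $\alpha$ and $\beta$ count the clauses of $\NN\cap F_x$ with $j=1$ and $j\ge2$, and put $\pi_x=\min(1,\alpha/2+\beta/4)$. The union of their events has probability at most $\pi_x/3$. Hence
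\begin{equation}\label{eq:cover}
\sum_x6\pi_x+|F_*|\ge18.
\end{equation}

\begin{lemma}\label{lem:local}
If $F_x\ne\emptyset$, then $|F_x|\ge5\pi_x$. Moreover, $|F_x|\ge6\pi_x$ if $q=4$, and $|F_x|\ge6\pi_x+1$ if $q=3$.
\end{lemma}
\begin{proof}
Let $F_x$ have $\gamma$ clauses of type $2$. One of them has the form $\{\n x,a,b\}$: for $C\in F_x$, take $C$ itself if $S(C)=\{x\}$, and otherwise $P(v)$ for the second variable $v$ of $S(C)$. Counting helpers as well,
\[|F_x|\ge2\alpha+\beta+\gamma\ge4\pi_x+\gamma.\]
This proves the first bound, the second for $\gamma\ge2$, and the third for $\gamma\ge3$.

Let $\gamma=2$ and $q=3$. We are done unless $|F_x|=2\alpha+\beta+2$. In that case every clause of type $1$ in $F_x$ is a helper. By $(\dagger)$, each $N\in\NN\cap F_x$ has $|S(N)|=3$ and so contains $\n x$. Counting occurrences of $\n x$ gives $2\alpha+\beta+1\le3$. Thus $\pi_x\le1/2$ and $4\pi_x+2\ge6\pi_x+1$.

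Let $\gamma=1$ and $q\le4$. Then $\beta=0$ and $\alpha=2\pi_x\le2$, and the case $\alpha=0$ is trivial. If $\alpha=2$, then $\n x$ occurs in $\{\n x,a,b\}$ and in both helpers, so at least $5-q$ of the two clauses $N$ avoid it. Each of these has $|S(N)|\ge4$ and yields a further clause of type $1$. The two sets $S(N)$ have no common variable of type $1$, since those in one depend on $a$ and those in the other on $b$. So $|F_x|\ge10-q$, as required.

If $\alpha=1$, then $|F_x|\ge3$, which suffices unless $q=3$ and, up to exchanging $a$ and $b$,
\[F_x=\bigl\{\{\n x,a,b\},\{\n x,\n a,c\},\{\n x,\n a,\n c\}\bigr\}.\]
Then $\n x$ occurs nowhere else. Delete $F_x$ and replace $x$ by $b$ in $P(x)$. A model of this smaller $(3,1,3)$-formula would give a model of $F$ by making $a$ false and giving $x$ the value of $b$. This contradicts the choice of $F$.
\end{proof}

\begin{theorem}\label{thm:1q}
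$\mu(3,1,3)\ge22$, $\mu(3,1,4)\ge19$, and $\mu(3,1,q)\ge16$ for all $q\ge5$.
\end{theorem}
\begin{proof}
Let $F$ have $t\ge1$ clauses of type $3$, so that $|F|\ge t+\sum_x|F_x|+|F_*|$. By \eqref{eq:cover} and Lemma~\ref{lem:local}, $|F|\ge t+15$ for all $q$, and $|F|\ge t+18$ for $q=4$. For $q=3$ we get $|F|\ge t+18+\nu$, where $\nu$ counts the roots with $F_x\ne\emptyset$. Suppose that $q=3$ and $|F|\le21$, so $t+\nu\le3$.

If $t=1$, then $F_*=\emptyset$, and \eqref{eq:cover} forces $\nu=3$, a contradiction.

If $t=3$, then $\nu=0$ and \eqref{eq:cover} holds with equality. So $F_*$ consists of $\NN$ and the helpers, and every event has probability $1/9$ or $1/18$. As no active clause has type $2$, all have probability $1/9$. By $(\dagger)$, every $S(N)$ then consists of two roots and one other variable. So each of the $18$ clauses of $F_*$ has two negated roots, whereas the nine roots allow only $27$ such occurrences.

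If $t=2$, then $\nu\le1$. Write the clauses of type $3$ as $\{x_1,x_2,x_3\}$ and $\{y_1,y_2,y_3\}$, where only $F_{x_3}$ may be nonempty. Let $x\in\{x_1,x_2\}$ and $y\in\{y_1,y_2,y_3\}$. An outcome that picks $x$ and $y$ gives some $N\in\NN$ with root set $\{x,y\}$. Since $F_x=F_y=\emptyset$, the third variable $c$ of $S(N)$ has $P(c)=\{\n x,\n y,c\}$. The three choices of $y$ exhaust the occurrences of $\n x$. Hence $\n x\notin N$ and $|S(N)|\ge4$, so at least three active clauses have root set $\{x,y\}$. An outcome that picks $x_3$ gives at least two more active clauses, whose root sets contain $x_3$. In total, $|F|\ge2+6\cdot3+2=22$.
\end{proof}

\subsection{Completing the table}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $(3,3)$-formula has $\delta\le0$, so Lemma~\ref{lem:tarsi} gives the entries $\infty$, as in Tovey's argument. Every unsatisfiable $3$-CNF formula has at least eight clauses, by weight. Theorems~\ref{thm:22}, \ref{thm:4}, \ref{thm:5}, and~\ref{thm:1q} give the lower bounds for $(3,2,2)$, $(3,4)$, $(3,5)$, and $(3,1,q)$, and $\mu(3,2,3)\ge\mu(3,5)$.

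Suppose that an unsatisfiable $(3,2,q)$-formula $F$ has at most nine clauses. Since $w(F|\n x)\ge8$, each variable $x$ has at most one more negative than positive occurrence. So $F$ is a $(3,5)$-formula, against Theorem~\ref{thm:5}. The matching upper bounds are in Appendix~\ref{app}.
\end{proof}

\section{Conclusion}

All entries of Table~\ref{tab:main} follow from arguments that can be checked by hand. The arguments are specific to clauses of length three, although the random process for $(3,1,q)$ is defined for every length. It may be of use for the conjecture in~\cite{ZPS} that $\mu(k,1,q)$ is attained in $\MU(1)$, which we leave open for $k\ge4$.

\appendix
\section{Formulas}\label{app}

The following are versions of the constructions in~\cite{BKS1,BKS2,ZPS}. Each copy of a gadget uses its own auxiliary variables. Let $T(u,v)=\{\{u,v,y\},\{u,v,\n y\}\}$ with $y$ fresh, which is equivalent to $u\lor v$.

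\subparagraph{$(3,4)$, 16 clauses}
Take $\{x_1,x_2,x_3\}$ and $Q(\n{x_i},\n{x_i},\n{x_i})$ for $i=1,2,3$.

\subparagraph{$(3,2,2)$, 20 clauses}
Take $Q(x,y,y)$, $Q(x,\n y,\n y)$, $Q(\n x,z,z)$, and $Q(\n x,\n z,\n z)$. The first two force $x$, and the last two force $\n x$.

\subparagraph{$(3,2,3)$ and $(3,5)$, 11 clauses}
Take $Q(y,x,x)$ on the auxiliary variables $a,b,c$, together with $\{a,\n b,\n y\}$. These six clauses force $x$. Add $Q(\n x,\n x,\n x)$, and exchange $a$ with $\n a$ to meet the bounds on the signs.

\subparagraph{$(3,2,4)$, 10 clauses}
Take $T(a,b)$, $T(\n a,c)$, $T(\n a,\n c)$, $T(\n b,z)$, and $T(\n b,\n z)$. The last four force $\n a$ and $\n b$.

\subparagraph{$(3,3,3)$ and $(3,6)$, 8 clauses}
Take $T(a,\n b)$, $T(b,\n c)$, and $T(c,\n a)$, which force $a,b,c$ to be equal. Add $\{a,b,c\}$ and $\{\n a,\n b,\n c\}$.

\subparagraph{$(3,1,5)$, $(3,1,4)$, and $(3,1,3)$, with 16, 19, and 22 clauses}
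To force $\n x$, take $\{\n x,a,b\}$. For each $v\in\{a,b\}$ add either $T(\n x,\n v)$, or $\{\n x,\n v,c\}$ and $T(\n v,\n c)$ with $c$ fresh. Both options imply $\n x\lor\n v$. The gadget has $5$, $6$, or $7$ clauses, in which $\n x$ occurs $5$, $4$, or $3$ times, respectively. Every other variable occurs once positively and at most three times negatively. Combine three copies, for $x_1,x_2,x_3$, with the clause $\{x_1,x_2,x_3\}$.

\end{document}
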